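# Simultaneous Power Sharing by a Transmitter and a Jammer: Critical Dimension and Number of Power Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**— Against a constant-power opponent, a transmitter or a Gaussian jammer needs at most two power levels to optimize the symbol error rate (SER) of the maximum-likelihood detector. We study the game in which both share their power over time, for equiprobable symbols, no background noise and a receiver that knows the transmit power. A saddle point always exists and has finitely many levels. In up to three dimensions, constant transmit power is optimal at every SNR above the jammer's on-off threshold. In four dimensions, the number of levels is unbounded over constellations. Whenever the saddle-point SER is at most 1/3, each player needs more than $(n-16)/6$ levels for an uncoded BPSK packet of $n\ge100$ bits, and $\Omega(n^{3/2}/\ln n)$ levels for asymptotically good binary linear codes of length $n$. For the packet, the lowest transmit level is $\Theta(4^{-n}n^2\ln n)$ times the average. Above the on-off threshold, $k$ transmit levels reduce the worst-case SER by a factor of at most $2k/(k+1)$, and good codes approach this factor.

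## I. INTRODUCTION

Power/time sharing exploits the non-convexity of an error rate. Azizoglu [1] analyzed it for binary detection. Loyka, Kostina and Gagnon [2], [3] extended the analysis to arbitrary constellations under maximum-likelihood (ML) detection, and sharpened the convexity regions in [4]. A Neyman–Pearson version appears in [5]. In [2], [3] the transmitter and the jammer are optimized one at a time, and two levels suffice for either. The comparison made there favors the jammer in one and two dimensions, where the SER is convex in the SNR and the transmitter has nothing to gain.

This paper asks what happens when the two share power against each other. Convexity in the high-SNR mode does not settle the matter, because a pulsed jammer drives the link out of that mode. We show that at high SNR the critical dimension moves from two to three, and that beyond it no bound on the number of levels survives. We are not aware of earlier results of either kind.

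Two related games are well understood. If the SER is replaced by a step function, the optimal powers are uniformly distributed, apart from a possible atom at zero. This is the game of Bell and Cover [6], which underlies the coding results of Hughes and Narayan [7] and the outage games of [8]. For Tullock contests with exponent above two, Ewerhart [9] showed that symmetric equilibria have infinitely many atoms accumulating at zero; see also [10], [11]. We borrow from that literature the use of analyticity and the idea of testing optimality at the lowest level. A constellation behaves differently from both models. Its levels are always finite in number, and the task is to decide when there are many and how far down they reach.

## II. SYSTEM MODEL

The received vector is

$$\mathbf r=\sqrt S\,\mathbf s+\sqrt N\,\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I), \tag{1}$$

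where $\mathbf s$ is uniform on $M\ge2$ distinct points of $\mathbb R^n$, and $S$ and $N$ are the transmit and jamming powers. They are constant during a symbol, which may be a whole codeword. The receiver knows $S$ (this is unnecessary for equal-energy points) and uses the minimum-distance rule.

The SER at $\gamma=S/N$ is $P_e(\gamma)=1-P_c(\gamma)$, with $P_e(0)=1-1/M$, $P_e(\infty)=0$ and $0/0=0$. Its slope on a logarithmic SNR axis is

$$q(\gamma)=-\gamma P_e'(\gamma).$$

We write $d_{\min}$ for the least distance from a point to the boundary of its decision region, and $\varphi,\Phi$ for the standard normal density and distribution function.

The players choose the laws of independent $S,N\ge0$ subject to $\mathrm E S\le\rho$ and $\mathrm E N\le1$, so that $\rho$ is the nominal SNR. The transmitter minimizes $\mathrm E P_e(S/N)$ and the jammer maximizes it. A *level* is an atom of either law, and $v$ denotes the saddle-point SER. Scaling the constellation only changes the unit of $\gamma$ and $\rho$, so we choose that unit freely.

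**Lemma 1**: $P_e$ is strictly decreasing, decays exponentially, and has a bounded analytic extension to $|\arg\gamma|<\pi/3$. The function $-\gamma^{1-n/2}P_e'(\gamma)$ is log-convex. For some $\kappa>0$,

$$P_c(\gamma)=1/M+\kappa\sqrt\gamma+O(\gamma),\qquad\gamma\to0. \tag{2}$$

**Proof**: We use the radial representation of [4], [12]. Let $T\in[d_{\min}^2,\infty]$ be the squared distance from $\mathbf s$ to the boundary of its region in the direction of $\boldsymbol\xi$. It is independent of $|\boldsymbol\xi|$. Thus $P_e(\gamma)=\mathrm E\bar F(\gamma T)$, where $\bar F$ is the $\chi^2_n$ tail, and

$$-P_e'(\gamma)=\frac{\gamma^{n/2-1}}{\Gamma(n/2)}\,\mathrm E\big[(T/2)^{n/2}e^{-\gamma T/2};\,T<\infty\big].$$

Laplace transforms are log-convex, and $|\bar F(z)|\le(|z|/\mathrm{Re}\,z)^{n/2}$ for $\mathrm{Re}\,z>0$. Finally, expanding

$$MP_c(\gamma)=\mathrm E\max_i\exp\big(\sqrt\gamma\,\mathbf s_i^T\boldsymbol\xi-\gamma|\mathbf s_i|^2/2\big)$$

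gives (2) with $M\kappa=\mathrm E\max_i\mathbf s_i^T\boldsymbol\xi>0$. Q.E.D.

Let $\gamma_J$ be a maximizer of $\gamma P_e(\gamma)$, the jammer's *on-off threshold*, and let $C=\gamma_JP_e(\gamma_J)$. Since $P_e(\rho/N)\le CN/\rho$, constant transmit power guarantees an SER of at most $C/\rho$. For $\rho\ge\gamma_J$, the on-off jammer attains this value by using the level $\rho/\gamma_J$ with probability $\gamma_J/\rho$.

## III. SADDLE POINT OF THE SHARING GAME

**Theorem 1**: For every constellation and every $\rho>0$ a saddle point exists. In every saddle point, both laws have finite support, both power constraints are tight, and $S>0$.

The proof is in the Appendix.

Fix a saddle point with weights $\mu_x=\Pr[S=x]$ and $\nu_y=\Pr[N=y]$, and let $\alpha=\Pr[N>0]$. For $x,y>0$ define

$$U(y)=\sum_x\mu_xP_e(x/y),\qquad W(x)=\sum_{y>0}\nu_yP_c(x/y).$$

**Corollary 1.1**: There are $a\ge0$, $c\ge\alpha/M$ and $b,d>0$ such that, for all $x,y>0$,

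$$U(y)\le a+by,\qquad W(x)\le c+dx. \tag{3}$$

At the positive levels, equality holds in (3) and

$$by=\sum_x\mu_xq(x/y),\qquad dx=\sum_{y>0}\nu_yq(x/y). \tag{4}$$

Moreover, $a=0$ if $\alpha<1$, and

$$v=a+b,\qquad b=d\rho,\qquad 2v=\alpha+a-c. \tag{5}$$

**Proof**: The Appendix gives (3), its equality cases, and $a=0$ for $\alpha<1$. Letting $x,y\to0$ bounds $a$ and $c$ from below. Slopes agree at interior points of contact, which is (4). Averaging (4) over the levels gives $b=\mathrm E\,q(S/N)=d\rho$, with $q(\infty)=0$. Averaging (3) gives $v=a+b$ and $\alpha-v=c+d\rho$. Q.E.D.

## IV. POWER SHARING IN LOW DIMENSIONS

For $n\le2$, convexity [2] makes constant transmit power optimal against any jammer. For $n=3$ the SER need not be convex, but it stays above the one tangent that matters.

**Theorem 2**: Let $n\le3$ and $\rho\ge\gamma_J$. Then $S=\rho$ and the on-off jammer form a saddle point, $v=C/\rho$, and no other transmit strategy is optimal.

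**Proof**: Take $\gamma_J=1$ and let $p(\gamma)=-P_e'(\gamma)/P_e(1)$. Then $\int_1^\infty p=1$, and stationarity of $\gamma P_e$ gives $p(1)=1$. By Lemma 1 and $n\le3$, we have $p(\gamma)=\sqrt\gamma\,h(\gamma)$ with $h$ log-convex and $h(1)=1$. We claim that

$$P_e(t)>P_e(1)(2-t),\qquad t\ge0,\ t\ne1. \tag{6}$$

(i) Let $t<1$ and $u=-h'(1)$. Log-convexity gives $h(\gamma)\ge e^{u(1-\gamma)}$, so $\int_1^\infty p=1$ forces $u>1$. Hence $p(\gamma)\ge\sqrt\gamma\,e^{1-\gamma}$ on $(0,1]$. On $(0,1)$ the function $\sqrt\gamma\,e^{1-\gamma}-1$ changes sign once, from negative to positive. Its integral is positive, because

$$\int_0^1\sqrt\gamma\left(1+(1-\gamma)+\tfrac12(1-\gamma)^2\right)d\gamma=\tfrac{106}{105}.$$

Therefore $\int_t^1p>1-t$, which is (6).

(ii) Let $t>1$ and suppose $p(t)\ge1$. Then $\ln h(t)\ge-\frac12\ln t\ge-\frac12(t-1)$. By convexity of $\ln h$, we have $h(\gamma)\ge h(t)e^{-(\gamma-t)/2}$ for $\gamma\ge t$. This gives $\int_t^\infty p\ge2$, a contradiction. So $p<1$ on $(1,\infty)$, which yields (6).

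Against the on-off jammer, any admissible $S$ thus has an SER of at least

$$\rho^{-1}\mathrm EP_e(S/\rho)\ge\rho^{-1}P_e(1)(2-\mathrm ES/\rho)\ge C/\rho,$$

with equality only for $S=\rho$. Constant power guarantees $C/\rho$ against every jammer. Q.E.D.

## V. POWER SHARING FOR STEEP ERROR RATES

Let $\lambda>1$ and $0<\varepsilon<1/(4\lambda)$. We call a constellation *$(\lambda,\varepsilon)$-steep* if

$$q(\gamma)\ge\lambda\min\{P_e(\gamma),\,P_c(\gamma)-\varepsilon\}\quad\text{for all }\gamma>0. \tag{7}$$

The allowance $\varepsilon$ is needed because guessing succeeds with probability $1/M$. Section VII verifies (7) for three families.

For a steep constellation, choose the SNR unit so that $P_e(1)=(1-\varepsilon)/2$. Then (7) and its integrated form read

$$\begin{aligned}
P_e&\le q/\lambda, & P_e&\le\gamma^{-\lambda}/2 &&(\gamma\ge1),\\
P_c&\le\varepsilon+q/\lambda,\quad & P_c&\le\varepsilon+\gamma^{\lambda}/2 &&(\gamma\le1).
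\end{aligned}\tag{8}$$

Put $\eta=1-1/\lambda$, $z=\lambda^{1/\lambda}$ and $\theta=\eta^2/z$. From (8),

$$P_c(z)\ge\eta,\qquad P_e(1/z)\ge\eta. \tag{9}$$

**Theorem 3**: Let the constellation be $(\lambda,\varepsilon)$-steep and let $v\le1/3$, which holds whenever $\rho\ge3C$. Every saddle point has the following properties.

3.1. The jammer is sometimes off. While it is on, the average SER is nearly one half:

$$(1-\varepsilon)/2\le v/\alpha\le1/2.$$

3.2. Each player uses more than $L$ levels, where

$$L=\frac1\Delta\ln\frac1{4\lambda\varepsilon},\qquad \Delta=5\ln\frac{\lambda}{\lambda-1}+\frac{2\ln\lambda}{\lambda}. \tag{10}$$

**Proof**: We show that each player's levels force the other to place a level slightly below them.

(i) Let $y>0$ be a jammer level. Split $U(y)$ into the terms with $x<y$ and those with $x\ge y$. By (4) and (8), $a+by\le\Pr[S<y]+by/\lambda$. Hence

$$\Pr[S<y]\ge\eta by>0. \tag{11}$$

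In the same way, at a transmit level $x$,

$$\Pr[0<N<x]\ge c-\varepsilon\alpha+\eta dx. \tag{12}$$

By (11), every positive jammer level exceeds the lowest transmit level. At that level the left side of (12) vanishes, so $c\le\varepsilon\alpha$.

Now (5) gives $2v\ge(1-\varepsilon)\alpha>3\alpha/4$. Since $v\le1/3$, we get $\alpha<1$ and hence $a=0$. Thus $2v=\alpha-c$, which proves 3.1. Also $b=d\rho=v$, so

$$\varepsilon\alpha/d\le4\varepsilon\rho. \tag{13}$$

(ii) Let $y>0$ be a jammer level, and let $x'$ be the largest transmit level below it. By (3), (9) and (11),

$$bzx'\ge U(zx')\ge\eta\Pr[S<y]\ge\eta^2by.$$

So $\theta y\le x'<y$.

(iii) Let $x\ge4\lambda\varepsilon\rho/\theta$ be a transmit level. By (13), $\varepsilon\alpha/d\le\theta x/\lambda<\eta x$, so the right side of (12) is positive. Let $y$ be the largest positive jammer level below $x$. By (3), (9) and (12),

$$c+dzy\ge W(zy)\ge\eta(c-\varepsilon\alpha)+\eta^2dx.$$

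Since $c\le\varepsilon\alpha$, this gives $dzy\ge\eta^2dx-\varepsilon\alpha$. Therefore $y\ge\theta x-\theta x/\lambda=\eta\theta x$.

(iv) Steps (iii) and (ii) lead from $x$ to levels $x'<y<x$ with $x'\ge\eta\theta^2x=e^{-\Delta}x$. Start at the highest transmit level $x_0\ge\rho$ and iterate, so that $x_j\ge e^{-j\Delta}\rho$. Because $\theta\ge e^{-\Delta}$, step (iii) applies to $x_j$ whenever $j+1\le L$. We obtain $\lfloor L\rfloor+1$ transmit levels and $\lfloor L\rfloor$ positive jammer levels. The jammer also uses the level zero. Q.E.D.

## VI. UNIVERSAL BOUNDS ON THE SHARING GAIN

Let $v_k$ be the infimum of the worst-case SER over transmit strategies with at most $k$ levels. For $\rho\ge\gamma_J$ we have $v_1=C/\rho$. The next result carries the strategies of the step-function game [6] over to an arbitrary SER curve.

**Theorem 4**: For every constellation and $\rho\ge\gamma_J$,

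$$v_k\ge\frac{k+1}{2k}\,v_1,\qquad v\ge\frac{v_1}2. \tag{14}$$

For a $(\lambda,\varepsilon)$-steep constellation, both bounds are tight within the factor $1/\theta$, which tends to 1 as $\lambda\to\infty$.

**Proof**: Let $S'$ be an independent copy of $S$. The jammer uses $N=S'/\gamma_J$ with probability $\gamma_J/\rho$ and is off otherwise. This produces an SER of at least $(C/\rho)\Pr[S\le S']$. The last probability is at least $1/2$, and at least $(1+1/k)/2$ when $S$ has at most $k$ levels.

Conversely, let $S$ be uniform on $\{h,2h,\dots,kh\}$ with $h=2\rho/(k+1)$. Monotonicity gives $\sum_jP_e(jh/N)\le(N/h)B$, where $B=\int_0^\infty P_e$. Hence $v_k\le\frac{k+1}{2k}B/\rho$ and $v\le B/(2\rho)$. In the steep case, (8) gives $B\le1/\eta$ and (9) gives $C\ge\eta/z$, so $B\le C/\theta$. Q.E.D.

Thus sharing is worth at most 3 dB to the transmitter in this range. For large $\lambda$ a few levels capture most of that gain, but every fixed number of levels leaves a gap.

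## VII. APPLICATIONS

Throughout this section we assume $v\le1/3$.

*Four-Dimensional Constellations*: The universal bound of [2] is $q\le c_n=(n/2)^{n/2}e^{-n/2}/\Gamma(n/2)$, while (7) requires $q\ge\lambda(1-\varepsilon)/2$ at one SNR. Since $c_3\approx0.46$ and $c_4\approx0.54$, four is the first dimension with room for steepness as $\varepsilon\to0$. That room can be used.

Let $\mathbf e_1,\mathbf e_2\in\mathbb R^2$ have length 2 and meet at $60^\circ$, and let $H_\ell=\{i\mathbf e_1+j\mathbf e_2:1\le i,j\le\ell\}$, with integer $i,j$.

**Theorem 5**: For $\ell\ge5000$, the constellation $H_\ell\times H_\ell\subset\mathbb R^4$ is $(1.002,\,8/\ell)$-steep. Each player therefore uses $\Omega(\ln M)$ levels, and Theorem 2 fails for $n=4$.

**Proof**: Centered at its point, every decision region contains the product of two regular hexagons of inradius 1. All but a fraction $\delta\le8/\ell$ of the regions equal this product. Let $G(\gamma)$ be the probability of correct decision for the product region. Each region's probability increases with $\gamma$, so

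$$G\le P_c\le G+\delta,\qquad q\ge(1-\delta)\gamma G'.$$

The Appendix shows that

$$\gamma G'\ge1.004\min\{G,1-G\}. \tag{15}$$

This gives (7), and Theorem 3 applies with $M=\ell^4$. Q.E.D.

The implied constant is very small here. It is much larger in the next example.

*Uncoded Packets*: Take the constellation $\{\pm1\}^n$, so that $P_e$ is the error rate of a BPSK packet.

**Theorem 6**: For $n\ge100$, every saddle point has the following properties.

6.1. Each player uses more than $(n-16)/6$ levels.

6.2. The lowest transmit level is $\Theta(\rho\,4^{-n}n^2\ln n)$ as $n\to\infty$, with absolute implied constants.

**Proof**: With $A=\sqrt\gamma$, we have $P_c=\Phi(A)^n$ and $q=nA\varphi(A)P_c/(2\Phi(A))$. Consider three cases.

(i) If $A\le11/n$, then $P_c\le2^{-n}(1+0.8A)^n\le2^{13-n}$.

(ii) If $11/n\le A\le2.5$, then $A\varphi(A)\ge4/n$, since this unimodal function satisfies the bound at both ends. So $q\ge2P_c$.

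(iii) If $A\ge2.5$, use $\varphi\ge A(1-\Phi)$ and $(1-\Phi)/\Phi\ge-\ln\Phi$. By concavity of $u\ln(1/u)$,

$$q\ge\tfrac12A^2P_c\ln(1/P_c)\ge\tfrac12A^2(\ln2)\min\{P_c,P_e\}\ge2\min\{P_c,P_e\}.$$

The constellation is thus $(2,2^{13-n})$-steep, and (10) gives $L=(n-16)/6$. Part 6.2 is proved in the Appendix. Q.E.D.

Asymptotically, each additional bit lowers the bottom transmit level by 6 dB.

*Coded Systems*: As in [2], a constellation is symmetric if all its points have the same error rate. For $M\ge3$, define $\gamma_{1/2}$ by $P_e(\gamma_{1/2})=1/2$ and put $D=d_{\min}\sqrt{\gamma_{1/2}}$.

**Theorem 7**: If $D$ exceeds an absolute constant, a symmetric constellation is $(D/6,\,e^{-D^2/8})$-steep, and each player uses $\Omega(D^3/\ln D)$ levels.

**Proof**: The first step is the argument of Tillich and Zémor [13]. The Gaussian isoperimetric inequality [14] states that enlarging a set by distance $t$ raises $\Phi^{-1}$ of its standard Gaussian measure by at least $t$. A centered decision region $\Omega$ is convex and contains the ball of radius $d_{\min}$. So $(A+t)\Omega$ contains the $td_{\min}$-enlargement of $A\Omega$.

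It follows that $h(A)=\Phi^{-1}(P_c(A^2))$ satisfies $h'\ge d_{\min}$. Since $\varphi(\Phi^{-1}(u))\ge\sqrt{2/\pi}\min\{u,1-u\}$,

$$q=\tfrac12A\varphi(h)h'\ge\frac{Ad_{\min}}{\sqrt{2\pi}}\min\{P_c,P_e\}.$$

For $A\ge\frac12\sqrt{\gamma_{1/2}}$, the coefficient exceeds $D/6$. For smaller $A$, we have $h\le-D/2$ and $P_c\le e^{-D^2/8}$. This proves (7). In (10), $\Delta=O(D^{-1}\ln D)$. Q.E.D.

**Corollary 7.1**: For BPSK-modulated binary linear codes of length $n\to\infty$, with rate and relative distance bounded away from zero, each player uses $\Omega(n^{3/2}/\ln n)$ levels. For $\rho\ge\gamma_J$, the ratios $v_1/v_k$ and $v_1/v$ tend to $2k/(k+1)$ and $2$.

**Proof**: Such a code is symmetric, and $d_{\min}^2$ equals its minimum Hamming distance. Fano's inequality gives $(\frac12\log_2M-1)\ln2\le n\gamma_{1/2}/2$. Hence $D^2=\Omega(n)$, and Theorems 7 and 4 apply. Q.E.D.

Our level counts are lower bounds. We prove no upper bound beyond the finiteness in Theorem 1.

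## IX. APPENDIX

**Proof of Theorem 1**: For $0\le\delta\le\rho/2$, consider the game restricted to $S\ge\delta$. If $\delta>0$, the kernel $P_e(S/N)$ is bounded and continuous, and both strategy sets are convex and weakly compact. The minimax theorem then provides a saddle point.

Take any saddle point for any such $\delta\ge0$, with value $v$, and let $V(x)=\mathrm EP_c(x/N)$. The best value of $\mathrm EV(S)$ is a concave nondecreasing function of the transmit budget. A supporting line at $\rho$ gives $c'$ and $d\ge0$ with

$$V(x)\le c'+dx\quad(x\ge\delta),\qquad c'+d\rho=1-v. \tag{16}$$

Equality holds almost surely at $x=S$, and $d(\rho-\mathrm ES)=0$. Since $V(\delta)\ge0$, we have $d\le2/\rho$.

The jammer could use $N=1$, so $v\ge P_e(2\rho)/2$. The transmitter could use $S=\rho$, so for $0<t<1$,

$$v\le P_e(\rho/t)+\Pr[t\le N\le1/t]+t.$$

Hence $\Pr[t\le N\le1/t]\ge t$ for some $t>0$ that depends only on the constellation and $\rho$. By (2), there is $x_*\in(0,\rho/2]$, also depending only on these, such that

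$$V(4x_*)-V(x_*)\ge\tfrac12\kappa t^{3/2}\sqrt{x_*}>8x_*/\rho\ge4dx_*.$$

If $\delta\le x_*$, then for all $x\in[0,x_*]$,

$$V(x)\le V(x_*)<V(4x_*)-4dx_*\le c'.$$

So (16) extends to all $x\ge0$ and is strict on $[0,x_*]$. Taking $\delta=x_*$ shows that the restricted saddle point is one for the original game. Taking $\delta=0$ shows that $S>x_*$ in every saddle point.

Since $V$ is strictly increasing and meets the line in (16), we have $d>0$ and $\mathrm ES=\rho$. By Lemma 1, $V$ is bounded and analytic on $(0,\infty)$. It therefore meets the line at finitely many points of $[x_*,\infty)$, and $S$ has finite support. For $x>0$ we have $V=W+1-\alpha$, which gives the second part of (3).

The same reasoning gives $U(y)\le a+by$ for $y\ge0$, with equality almost surely at $y=N$, and with $b>0$ and $\mathrm EN=1$. Here $U(0)=0$, so $a\ge0$, and $a=0$ if $\alpha<1$. Because $U(y)=o(y)$ as $y\to0$, positive points of contact stay away from zero. Boundedness and analyticity leave finitely many. Q.E.D.

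**Proof of (15)**: For the hexagon, $T=\sec^2\omega$ with $\omega$ uniform on $[0,\pi/6]$. Its mean is $m=2\sqrt3/\pi\in(1.102,1.103)$, and its variance is $\sigma^2=10m/9-m^2<0.0094$. Put

$$t=\gamma/2,\qquad\psi(t)=-\ln\mathrm Ee^{-tT},\qquad F=1-e^{-\psi}.$$

Then $G=F^2$, $t\le\psi\le mt$ and $\psi'\ge1$, and

$$\frac{\gamma G'}{G}=\frac{2t\psi'}{e^\psi-1},\qquad\frac{\gamma G'}{1-G}=\frac{2F\,t\psi'}{1+F}. \tag{17}$$

If $t>1.5$, then $F>3/4$ and the second ratio exceeds $9/7$.

Let $t\le1.5$, so that $\psi<2$. Since $-\psi''$ is the variance of $T$ under the tilted law,

$$-\psi''\le\frac{\mathrm E[(T-m)^2e^{-tT}]}{\mathrm Ee^{-tT}}\le\sigma^2e^{t(m-1)}<0.011<\frac m{100}.$$

Thus $t\psi'\ge mt(1-t/100)\ge\psi(1-\psi/100)$. Insert this in (17). The resulting bound on the first ratio decreases with $\psi$, and the bound on the second increases. At $\psi_0=\ln(2+\sqrt2)$ both equal

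$$2(\sqrt2-1)\psi_0(1-\psi_0/100)=1.0047\ldots$$

So one of the two ratios always exceeds $1.004$. Q.E.D.

**Proof of Theorem 6.2**: Let $n$ be large and $\varepsilon=2^{13-n}$. In the unit of Section V, $P_c=\Phi(A)^n$ with $A=A_*\sqrt\gamma$. Here $\Phi(A_*)^n=(1+\varepsilon)/2$, so $A_*^2\sim2\ln n$. Put $\beta=nA_*2^{-n}$ and $g=P_c-2^{-n}$. For $\gamma\le1$,

$$q\ge\varphi(0)\beta\sqrt\gamma,\qquad g\le q/2+2^{13}\beta\sqrt\gamma. \tag{18}$$

For the first bound, note that $2q/A=n\varphi\Phi^{n-1}$ is log-concave in $A$. It equals $2\varphi(0)n2^{-n}$ at $A=0$, and by (8) it is at least $1/A_*$ at $A_*$. Its minimum on $[0,A_*]$ is therefore at zero.

For the second, note that $2^{13}\beta\sqrt\gamma=nA\varepsilon$. If $A\ge11/n$, apply (8). If $A\le11/n$, integrate $n\varphi\Phi^{n-1}\le n\varepsilon$ over $[0,A]$.

Let $x\le\rho$ be the lowest transmit level. By (11), all positive jammer levels exceed $x$. Set

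$$J=\sum_{y>0}\nu_yy^{-1/2},\qquad\tilde c=c-\alpha2^{-n}\ge0.$$

Equality in (3), together with (4) and (18), gives

$$dx\ge\varphi(0)\beta J\sqrt x,\qquad\tilde c+dx/2\le2^{13}\beta J\sqrt x. \tag{19}$$

Hence $\sqrt x=\Theta(\beta J/d)$. By Theorem 3.1, $d=v/\rho=\Theta(\alpha/\rho)$. It remains to show that $J=\Theta(\alpha/\sqrt\rho)$.

Since $a=0$ and $b=v$, we have $2\rho v\ge U(2\rho)\ge P_e(1)/2\ge3/16$. So $\alpha\ge2v\ge3/(16\rho)$, and Jensen's inequality gives

$$J\ge\alpha^{3/2}\ge\frac{\alpha}{3\sqrt\rho}.$$

In the other direction, $g(1)\ge1/2$ and (3) give $\Pr[0<N\le t]\le2(\tilde c+dt)$. Splitting the integral below at $t=\rho$,

$$J=\frac12\int_x^\infty\Pr[0<N\le t]\,t^{-3/2}\,\mathrm dt\le\frac{2\tilde c}{\sqrt x}+2d\sqrt\rho+\frac\alpha{\sqrt\rho}.$$

By (19), the first term is at most $2^{14}\beta J\le J/2$. The second is at most $\alpha/\sqrt\rho$, so $J\le4\alpha/\sqrt\rho$. Therefore $x=\Theta(\beta^2\rho)=\Theta(\rho\,4^{-n}n^2\ln n)$. Q.E.D.
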